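\documentclass[a4paper,11pt]{article}

\usepackage[english]{babel}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\supp}{supp}

\title{Nonnegative Factorization and Bicliques:\\ A Proof by Tossing a Coin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Nonnegative Factorization (NF) asks for the best approximation of a real matrix by a product of two nonnegative matrices with a prescribed inner dimension, called the rank. Gillis and Glineur showed in 2008 that the optimal solutions of certain rank-one instances are the maximum edge bicliques of a bipartite graph, and that NF is NP-hard for every fixed rank.

In this paper, we give a short proof of both results. If a rank-one matrix puts weight on two nonadjacent vertices, a biased coin hands all of this weight to one of them, and the expected change in the error is read off from the variance of the coin. No singular values, optimality conditions, compactness or limits are needed. The proof covers the original range of the penalty parameter as well as the larger range recently found by Emine and Ghaddar.
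\end{abstract}

\section{Introduction}

\emph{Nonnegative Factorization} (NF) is the following approximation problem: given a real matrix $M$ and a rank $r$, find a matrix $V \geq 0$ with $r$ columns and a matrix $W \geq 0$ with $r$ rows such that
\begin{equation} \label{approx}
M \approx VW = \sum_{k=1}^r V_{:k} W_{k:} \;.
\end{equation}
The special case $M \geq 0$ is Nonnegative Matrix Factorization (NMF) \cite{LS}. Negative entries arise even there, as soon as one term of \eqref{approx} is fitted to the residual left by the others.

These negative entries change the complexity of the problem. For $r=1$, NMF is solved by a singular value decomposition; it is NP-hard when $r$ is part of the input \cite{Vav} and, by a recent result, for $r=2$ \cite{Van}. Gillis and Glineur \cite[Theorems 4 and 5]{GG08} proved that NF is NP-hard for every fixed $r$, including $r=1$, by identifying the optimal solutions of a rank-one instance with the maximum edge bicliques of a bipartite graph. Their theorem also underlies the hardness of computing cone-constrained singular values \cite{BGS}. Our aim is to prove it more simply.

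Section~\ref{secNF} states the two problems and reviews the existing proofs, together with the ideas we borrow. Section~\ref{secC} contains the new proof, first for rank one and then for any rank. The only outside result it uses is the NP-completeness of the biclique problem, from which the reduction starts.

\section{Nonnegative Factorization (NF)} \label{secNF}

For $M \in \mathbb{R}^{m \times n}$ and an integer $r \geq 1$, the optimization problem reads
\begin{equation} \label{NF} \tag{NF}
\min_{V \in \mathbb{R}^{m \times r},\, W \in \mathbb{R}^{r \times n}} \|M - VW\|_F^2 \quad \text{such that } V, W \geq 0 .
\end{equation}
Its decision version asks whether some feasible pair has an objective value, or \emph{error}, at most a given number. We write $\langle X,Y \rangle = \sum_{i,j} X_{ij}Y_{ij}$, so that $\|X\|_F^2 = \langle X,X \rangle$, and $\supp X = \{(i,j) \mid X_{ij} \neq 0\}$. Throughout, $v \in \mathbb{R}^m$ is a column and $w \in \mathbb{R}^n$ is a row; thus $vw$ is an $m \times n$ matrix and $\|vw\|_F = \|v\|_2 \|w\|_2$.

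\subsection{The Maximum Edge Biclique Problem}

Let $G$ be a bipartite graph with a nonempty edge set $E \subseteq \{1,\dots,m\} \times \{1,\dots,n\}$. A \emph{biclique} is a product set $K \times L \subseteq E$. Its \emph{indicator matrix} equals $1$ on $K \times L$ and $0$ elsewhere, and has the form $vw$ with $v$ and $w$ binary. We set
\begin{equation} \label{MBP} \tag{MBP}
\beta = \max \big\{\, |K|\,|L| \;\big|\; K \times L \subseteq E \,\big\},
\end{equation}
so that $1 \leq \beta \leq |E|$, and call a biclique \emph{maximum} if it has $\beta$ edges. Peeters \cite{Peet} proved that it is NP-complete to decide, given $G$ and an integer $B$, whether $\beta \geq B$.

As in \cite{GG08}, for a penalty $d>0$ we let $M_d$ be the $m \times n$ matrix equal to $1$ on $E$ and to $-d$ elsewhere, and consider
\begin{equation} \label{NF1} \tag{NF-1d}
\min_{v \geq 0,\, w \geq 0} \|M_d - vw\|_F^2 .
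\end{equation}

\subsection{Existing Proofs}

We know of two arguments showing that the optimal solutions of \eqref{NF1} are the maximum bicliques.
\begin{enumerate}
\item Gillis and Glineur \cite{GG08} (see also \cite{GG14}) take $d \geq \sqrt{|E|}$. On its support, an optimal solution is a local minimum of the unconstrained rank-one approximation problem. They invoke the theorem that such local minima are global, and then the Eckart--Young theorem to exclude an entry $-d$ from the support. For rank $r$, they take $r$ copies of the graph and repeat the argument for each residual matrix.
\item Emine and Ghaddar \cite[Theorem 3.3]{EG} treat rank one and lower the threshold to $d \geq \sqrt{\beta}$. They maximize the associated bilinear form over nonnegative unit vectors. First- and second-order conditions along a curve on the two spheres, which moves weight between the ends of a non-edge, show that a maximizer whose support is not a biclique has value above $d$. The Cauchy--Schwarz inequality handles the bicliques. This already suffices for $d \geq \sqrt{|E|}$, and a continuity argument in $d$ then reaches $\sqrt{\beta}$.
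\end{enumerate}
Hardness of a related rank-one problem, semi-NMF, has also been derived from that of copositivity testing \cite[Theorem 5]{GK}. That route starts from a continuous problem already known to be hard, and gives no correspondence with bicliques.

We keep the instances of \cite{GG08} and the threshold of \cite{EG}. Moving weight between nonadjacent vertices is an idea of Motzkin and Straus \cite{MS}, whose infinitesimal form is the one used in \cite{EG}. Merging two weights at random while preserving their means is the basic step of the pivotal method in sampling \cite{DT}. Our contribution is to apply this step directly to the Frobenius error. Its effect can then be computed exactly at any feasible point, optimal or not, which removes the need for all the analytic tools listed above.

\section{Complexity} \label{secC}

We measure a matrix $X$ by its \emph{gain} over the zero matrix,
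\begin{equation} \label{gain}
g(X) = \|M_d\|_F^2 - \|M_d - X\|_F^2 = 2 \langle M_d, X \rangle - \|X\|_F^2 .
\end{equation}
Minimizing the error amounts to maximizing the gain.

\subsection{The Rank-One Case}

\begin{lemma} \label{coin}
Let $v,w \geq 0$ satisfy $\|v\|_2^2 + \|w\|_2^2 \leq 2d$ and $\supp(vw) \not\subseteq E$. Then there are $v',w' \geq 0$ with $\supp(v'w') \subsetneq \supp(vw)$ and $g(v'w') > g(vw)$.
\end{lemma}
\begin{proof}
Pick $(i,j) \notin E$ with $a = v_i > 0$ and $b = w_j > 0$. Leaving the other coordinates alone, replace $(v_i,w_j)$ by
\[
(a+b,\,0) \ \text{ with probability } \frac{a}{a+b}, \qquad (0,\,a+b) \ \text{ with probability } \frac{b}{a+b}.
\]
The support loses column $j$ in the first case and row $i$ in the second. Each of the two coordinates has its old value as its mean, and has variance $ab$.

Every entry of $vw$ other than $(i,j)$ involves at most one of these coordinates. Its mean is therefore its old value, and its expected squared error grows by its variance. This variance is $ab\,w_l^2$ at $(i,l)$, $ab\,v_k^2$ at $(k,j)$, and zero elsewhere, for a total of at most
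\[
ab \,\big( \|v\|_2^2 + \|w\|_2^2 \big) \leq 2d\,ab .
\]
The entry $(i,j)$ becomes zero in both cases, so its squared error drops by
\[
(d+ab)^2 - d^2 > 2d\,ab .
\]
The expected error thus decreases strictly, and one of the two outcomes has a larger gain than $vw$.
\end{proof}

The equivalence of \eqref{NF1} and \eqref{MBP} now follows by looking at a smallest counterexample. Since $\beta \leq |E|$, the statement includes every $d \geq \sqrt{|E|}$.

\begin{theorem} \label{rankone}
Let $d \geq \sqrt{\beta}$. Then $g(vw) \leq \beta$ for all $v,w \geq 0$, with equality if and only if $vw$ is the indicator matrix of a maximum biclique. Hence $(v,w)$ is optimal for \eqref{NF1} exactly when $vw$ is such a matrix.
\end{theorem}
\begin{proof}
The support of $vw$ is a product set $K \times L$. If it is contained in $E$, it is a biclique and
\begin{equation} \label{count}
g(vw) = \sum_{(i,j) \in K \times L} \big( 1 - (1 - v_i w_j)^2 \big) \leq |K|\,|L| \leq \beta ,
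\end{equation}
with $g(vw) = \beta$ exactly when the biclique is maximum and $vw$ equals $1$ on it.

It remains to rule out pairs with $\supp(vw) \not\subseteq E$ and $g(vw) \geq \beta$. Suppose there is one, and choose it with $|\supp(vw)|$ as small as possible. By \eqref{gain},
\begin{equation} \label{scale}
2 \langle M_d, vw \rangle \;\geq\; \beta + \|vw\|_F^2 \;\geq\; 2 \sqrt{\beta}\, \|vw\|_F .
\end{equation}
Multiplying $v$ and $w$ by positive constants preserves both the support and the inequality between the outer terms of \eqref{scale}. Choose the constants so that $\|v\|_2^2 = \|w\|_2^2 = \sqrt{\beta}$. Then $\|vw\|_F = \sqrt{\beta}$, and we still have $g(vw) \geq 2\beta - \beta = \beta$.

As $\sqrt{\beta} \leq d$, Lemma~\ref{coin} now gives a pair with a smaller support and a gain above $\beta$. By \eqref{count}, this smaller support is not contained in $E$ either, which contradicts our choice.
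\end{proof}

\begin{remark}
The proof also rounds solutions that are not optimal. Let $d \geq \sqrt{\beta}$ and start from any $v,w \geq 0$ with gain $\gamma > 0$, so that $\sqrt{\gamma} \leq d$ by Theorem~\ref{rankone}. While the support is not contained in $E$, rescale to $\|v\|_2^2 = \|w\|_2^2 = \sqrt{\gamma}$ and apply Lemma~\ref{coin}. By \eqref{scale} with $\gamma$ in place of $\beta$, the gain never falls below $\gamma$. Each step removes a vertex, so after at most $m+n$ steps the support is a biclique, and by \eqref{count} it has at least $\gamma$ edges.
\end{remark}

\subsection{Arbitrary Rank}

Because Theorem~\ref{rankone} bounds the gain of every feasible pair, higher ranks only require expanding a square.

\begin{corollary} \label{rankr}
Let $d \geq \sqrt{\beta}$, and let $V,W \geq 0$ have inner dimension $r$. Then $g(VW) \leq r\beta$, with equality if and only if the terms $X_k = V_{:k}W_{k:}$ are the indicator matrices of $r$ pairwise edge-disjoint maximum bicliques.
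\end{corollary}
\begin{proof}
By \eqref{gain},
\[
g(VW) = \sum_{k=1}^r g(X_k) - 2 \sum_{k<l} \langle X_k, X_l \rangle .
\]
Apply Theorem~\ref{rankone} to each $g(X_k)$, and note that $\langle X_k, X_l \rangle \geq 0$, with equality exactly when the two supports are disjoint.
\end{proof}

\begin{theorem} \label{hard}
For every fixed $r \geq 1$, problem \eqref{NF} is NP-hard.
\end{theorem}
\begin{proof}
Let $(G,B)$ be an instance of the biclique problem. Put $d = |E|$, and let $A_d$ be the $rm \times rn$ matrix built like $M_d$ from $r$ disjoint copies of $G$. It is an integer matrix, computable in polynomial time. A nonempty biclique is connected and so lies within one copy. The new graph therefore has the same value of $\beta$ as $G$, and it has $r$ disjoint maximum bicliques, one in each copy.

Since $d \geq \sqrt{\beta}$, Corollary~\ref{rankr} shows that the minimum of \eqref{NF} for $A_d$ is attained and equals $\|A_d\|_F^2 - r\beta$. Thus $\beta \geq B$ if and only if some feasible pair has error at most $\|A_d\|_F^2 - rB$. Moreover, each rank-one term of any optimal solution displays a maximum biclique of a copy of $G$.
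\end{proof}

\section{Conclusion}

We have reproved the correspondence between rank-one NF and maximum edge bicliques, and the NP-hardness of NF for every fixed rank. The argument rests on one comparison: merging the weights $a$ and $b$ of two nonadjacent vertices costs at most $ab(\|v\|_2^2 + \|w\|_2^2)$ in variance and saves more than $2d\,ab$ in penalty. The existence of an optimal solution comes out as a conclusion, and the same penalty serves for all ranks. Little is lost in the comparison, since by \cite[Proposition 3.4]{EG} there are graphs for which Theorem~\ref{rankone} fails whenever $0 < d < \sqrt{\beta} - 1$.

\end{document}
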